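\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Hypothesis}[section]
\newtheorem*{idp}{Identifiability Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Identifiability from the growth curve]{Identifiability of a trait-structured chemostat model from its steady-state growth curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
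We study a chemostat whose population mutates by diffusion in a trait space and grows with Monod kinetics, the half-saturation constant $r$ being a function of the trait. An auxostat with set-point $\sigma$ settles at a dilution rate $\Lambda(\sigma)$. We ask what exact knowledge of this growth curve reveals about the model. We assume that $r$ is of class $C^{1,\beta}$ and does not attain its maximum at a critical point, as is the case when $r$ is convex and non-constant. For a scalar trait, $\Lambda$ determines the maximum growth rate, the trait interval measured in mutation units, and the whole function $r$, up to isometry and to the folding of a symmetric function. Among radial $C^2$ functions on balls of dimension at least two, it determines the dimension, the radius in mutation units, and $r$. On general domains it still determines the dimension, if $r$ is $C^2$ with non-degenerate boundary maxima. It does not determine the domain: in each dimension $d\ge2$, one explicit curve is realized on every ellipsoid, for every sufficiently large mutation rate.
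\end{abstract}

\maketitle

\section{Introduction}

\subsection{General context}
A basic use of the chemostat, going back to Monod \cite{Monod}, is to record the dilution rate against the substrate concentration at steady state. For a single strain, this gives the kinetics. For a population that mutates, each point of the curve comes from a different mixture of strains, and it is not clear what has been measured. We examine this question for the model of Alvarez-Latuz, Bayen and Coville \cite{ABC}:
\begin{equation}\label{main}
\begin{dcases}
\partial_t f=(\mu(s(t),z)-u(t))f+\alpha\Delta_z f, & t>0,\ z\in\Omega,\\
\dot s=-\int_\Omega\mu(s(t),z)f(t,z)\,dz+u(t)(s_{in}-s), & t>0,\\
\partial_{\vec n}f=0, & t>0,\ z\in\partial\Omega,
\end{dcases}
\qquad \mu(s,z)=\frac{\bar\mu s}{r(z)+s}.
\end{equation}
Here $f$ is the density of the population over the trait space $\Omega\subset\R^d$, $s$ is the substrate concentration, $s_{in}$ its input value, and $u$ the dilution rate. The parameters are the mutation rate $\alpha>0$, the maximum growth rate $\bar\mu>0$ and the half-saturation function $r>0$.

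By the \emph{principal eigenvalue} of $\alpha\Delta+V$ we mean its largest Neumann eigenvalue. A positive stationary solution of \eqref{main} with $s=\sigma$ requires $u=\Lambda(\sigma)$, where
\begin{equation}\label{curve}
\Lambda(\sigma):=\max\Big\{\int_\Omega\big(\mu(\sigma,z)\varphi^2-\alpha|\nabla\varphi|^2\big)\,dz\ \Big|\ \varphi\in H^1(\Omega),\ \|\varphi\|_2=1\Big\}
\end{equation}
is the principal eigenvalue of $\alpha\Delta+\mu(\sigma,\cdot)$. We call $\Lambda$ the \emph{growth curve}. By \cite[Theorem 1.5]{ABC}, for $\sigma\in(0,s_{in})$ the auxostat-type control
\[
u(t)=\frac1{s_{in}-\sigma}\int_\Omega\mu(s(t),z)f(t,z)\,dz
\]
steers the system to this stationary solution, so that $u(t)\to\Lambda(\sigma)$. The growth curve can therefore be read from the pump, without observing any trait and without knowing the inoculum.

\subsection{Related results}
Selection of strains with a low half-saturation constant is studied in \cite{BM}, and stabilization by auxostats in \cite{BCM}, both for finitely many species. The paper \cite{ABC} treats both questions for \eqref{main}. In these works the kinetics is given. Identification of the Monod parameters of a single species is classical, see \cite{Holmberg}. The closest inverse result we know for structured populations is due to Lorz, Pietschmann and Schlottbom \cite{LPS}. They recover a monotone coefficient of a selection model without mutation from the total population as a function of time, the initial density being known. Here the data are stationary, $r$ need not be monotone, and the trait space and the mutation rate are unknown as well.

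In spectral terms, we are given only the first eigenvalue of a one-parameter family of operators. McLaughlin and Rundell \cite{MR} showed that one eigenvalue determines a Sturm--Liouville potential when the parameter is a boundary condition. The case of a coupling constant multiplying the potential is Hall's geometric spectral inversion \cite{Hall}. Neither setting contains \eqref{curve}. Our one-dimensional argument adapts the local Borg--Marchenko theorem of Simon \cite{Simon} (see also \cite{GS}, and \cite{KT} for singular potentials), using products of solutions as in Borg \cite{Borg}. It also relies on the logarithmic divergence of the ground state of a truncated Coulomb potential, found by Loudon \cite{Loudon}. We prove the versions that we need.

\subsection{An inverse problem}
As $\alpha\downarrow0$, the growth curve tends to the Monod function $\bar\mu\sigma/(\min r+\sigma)$, see \cite[Section 4.1]{ABC}. In this limit it retains nothing of $r$ except the value at the leader trait. For $\alpha>0$ every trait contributes, which suggests the following question. We have not found it in the literature.

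\begin{idp}
Suppose that $\Lambda(\sigma)$ is known for all set-points $\sigma$ in some interval. To what extent are $\Omega$, $\alpha$, $\bar\mu$ and $r$ determined?
\end{idp}

\subsection{Notation and assumptions}
We use the following terminology.
\begin{itemize}
\item A \emph{model} is a quadruple $(\Omega,\alpha,\bar\mu,r)$, where $\Omega\subset\R^d$ is a bounded domain with $C^2$ boundary, $\alpha,\bar\mu>0$, and $r\in C^{1,\beta}(\bar\Omega)$ is positive, for some $\beta\in(0,1]$.
\item We write $r_{\max}:=\max_{\bar\Omega}r$. A \emph{worst trait} is a point of $\bar\Omega$ where $r=r_{\max}$.
\item Two models, indexed by $1$ and $2$, are \emph{similar} if $d_1=d_2$, $\bar\mu_1=\bar\mu_2$, and there is a similarity $S$ of ratio $\sqrt{\alpha_2/\alpha_1}$ with $S(\Omega_1)=\Omega_2$ and $r_2\circ S=r_1$.
\item A model on an interval is \emph{symmetric} if $r$ is even about the midpoint. Its \emph{half} is then its restriction to one side of the midpoint.
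\item $A\asymp B$ means that $A/B$ stays between two positive constants.
\end{itemize}
Similar models have the same growth curve. So do a symmetric model and its half, because the principal eigenfunction is even. Since $\Lambda$ is real-analytic (Section \ref{sec-cont}), two growth curves coincide as soon as they agree at infinitely many points of a compact subinterval of $(0,s_{in})$.

Our main assumption concerns the worst traits only.
\begin{hyp}\label{H1}
The gradient of $r$ does not vanish at any worst trait.
\end{hyp}
The worst traits then lie on $\partial\Omega$. The hypothesis holds for every non-constant convex function on a convex domain. In particular it holds for $r(z)=z$ on $(1,3)$, the example simulated in \cite{ABC}. One result uses a stronger condition.
\begin{hyp}\label{H2}
Hypothesis \ref{H1} holds, $r\in C^2(\bar\Omega)$, and, if $d\ge2$, every worst trait is a non-degenerate critical point of $r|_{\partial\Omega}$.
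\end{hyp}

\subsection{Overview of the contribution and organization}

\subsubsection{Results for a scalar trait}
Our first theorem shows that the two ambiguities above are the only ones, however small the mutation rate.

\begin{theorem}\label{th-interval}
Consider two models on intervals, at least one of which satisfies Hypothesis \ref{H1}. They have the same growth curve if and only if they are similar, or one of them is symmetric and the other is similar to its half.
\end{theorem}

The proof is given in Section \ref{sec-interval}. The idea is to continue $\Lambda$ analytically through $\sigma=\infty$ to negative set-points, up to $\sigma=-r_{\max}$. There the eigenvalue $\kappa^2$ tends to infinity, but so slowly that $\sigma$ is within $O(e^{-c\kappa})$ of its limit. Up to an exponentially small error, one is then probing a \emph{fixed} potential at all large values of the spectral parameter. This determines $r$ on a layer of positive width next to the worst trait, and then on the following layers.

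\begin{remark}\label{rem-concat}
Hypothesis \ref{H1} cannot be dropped. Take a smooth non-symmetric $r$ on $[0,1]$ which equals the same constant near both ends. Place any number of copies side by side, each in either orientation. Suitable multiples of the principal eigenfunction glue into a positive Neumann eigenfunction with the same eigenvalue. All these models therefore have the same growth curve.
\end{remark}

\subsubsection{Results for isotropic models}
When $r$ depends only on the distance to a central phenotype, the number of traits is determined together with everything else.

\begin{theorem}\label{th-ball}
Consider two models on balls of dimensions $d_1,d_2\ge2$, with radial half-saturation functions of class $C^2$ satisfying Hypothesis \ref{H1}. If they have the same growth curve, then $d_1=d_2$ and the models are similar.
\end{theorem}

This is proved in Section \ref{sec-ball}.

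\subsubsection{Results for general trait spaces}
Without symmetry, the dimension can still be recovered.

\begin{theorem}\label{th-dim}
Two models which satisfy Hypothesis \ref{H2} and have the same growth curve have the same dimension $d$, the same $\bar\mu$ and the same $r_{\max}$.
\end{theorem}

On the other hand, Theorem \ref{th-interval} has no analogue for $d\ge2$. Let $\rho_d$ be the probability density on $[-1,1]$ proportional to $(1-t^2)^{(d-1)/2}$.

\begin{theorem}\label{th-non}
Let $d\ge2$, let $\bar\mu>0$ and let $\Omega\subset\R^d$ be an ellipsoid. For every sufficiently large $\alpha$, there is a function $r:\bar\Omega\to[1,3]$ without critical points, of class $C^{1,\beta}$ with $\beta=\frac1{3(d+1)}$, such that the growth curve of $(\Omega,\alpha,\bar\mu,r)$ is
\begin{equation}\label{universal}
\Lambda(\sigma)=\int_{-1}^1\frac{\bar\mu\sigma}{2+t+\sigma}\,\rho_d(t)\,dt .
\end{equation}
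\end{theorem}

The right-hand side depends neither on the ellipsoid nor on $\alpha$. For $d=2$ it equals
\[
2\bar\mu\sigma\big(2+\sigma-\sqrt{(1+\sigma)(3+\sigma)}\big).
\]
These examples satisfy Hypothesis \ref{H1}, but we do not claim that they are $C^2$. Theorems \ref{th-dim} and \ref{th-non} are proved in Section \ref{sec-high}.

\section{Continuation to negative set-points}\label{sec-cont}

Every model is similar to one with $\alpha=1$. We use this normalization everywhere except in Section \ref{sec-non}.

In the variable $w=1/\sigma$, the kinetics reads $\bar\mu/(1+wr)$. This is a real-analytic function of $w\in(-1/r_{\max},+\infty)$ with values in $L^\infty(\Omega)$. The principal eigenvalue is simple and isolated, so it is real-analytic on the same interval \cite[Chapter VII]{Kato}. At $w=0$ it equals $\bar\mu$.

We parametrize the negative values of $w$ by $\sigma=-(1+\eps)r_{\max}$, with $\eps>0$. The kinetics becomes
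\begin{equation}\label{Veps}
V_\eps:=\frac{\bar\mu(1+\eps)}{q+\eps}=\bar\mu+\bar\mu\,\frac{1-q}{q+\eps},
\qquad q:=1-\frac r{r_{\max}}\in[0,1).
\end{equation}
Let $\lambda(\eps)$ be the principal eigenvalue of $\Delta+V_\eps$. It is strictly decreasing in $\eps$, and a constant test function gives
\begin{equation}\label{mean}
\lambda(\eps)\ge\frac1{|\Omega|}\int_\Omega V_\eps\,dz.
\end{equation}

\begin{lemma}\label{lem-cont}
Two models with the same growth curve have the same $\bar\mu$. If, moreover, neither $\lambda_1$ nor $\lambda_2$ extends analytically to a neighborhood of $\eps=0$, then they have the same $r_{\max}$, and $\lambda_1=\lambda_2$.
\end{lemma}

\begin{proof}
The two functions of $w$ agree on the intersection of their intervals, which contains $0$. If one interval were strictly smaller, the corresponding function would extend analytically through its endpoint.
\end{proof}

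The function $1/q$ is not integrable for any model on an interval, nor for the models of Theorem \ref{th-ball}. By \eqref{mean}, $\lambda(\eps)\to+\infty$ as $\eps\downarrow0$ in these cases. The relation
\begin{equation}\label{kappa}
\lambda(\eps)=\kappa^2
\end{equation}
then defines a function $\eps(\kappa)$ for large $\kappa$, which tends to $0$. By Lemma \ref{lem-cont}, the growth curve determines $\bar\mu$, $r_{\max}$ and this function. It remains to recover $q$.

\section{A uniqueness result for decaying solutions}

A measurable set $E\subset[1,+\infty)$ is called \emph{large} if $\int_E d\kappa/\kappa=+\infty$. In this section we fix $\bar\mu$, a large set $E$, and a function $\eps=\eps(\kappa)\in(0,1)$ on $E$ which tends to $0$. All asymptotic statements refer to $\kappa\to+\infty$ in $E$. Proper subsets of a half-line are needed only when an interval has two worst traits.

\subsection{Products of solutions}
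Let $Q$ be continuous on $(0,\ell]$, with $|Q(x)|\le C_0/x$. For $\re\kappa\ge0$, define $n=n_Q(\cdot,\kappa)$ on $[0,\ell]$ by
\begin{equation}\label{volterra}
n(x)=1-\int_x^\ell\frac{1-e^{-2\kappa(y-x)}}{2\kappa}\,Q(y)n(y)\,dy .
\end{equation}
The fraction is bounded in modulus by $\min(y,1/|\kappa|)$. Successive approximations therefore converge uniformly, and $n$ is holomorphic in $\kappa$. Gr\"onwall's inequality gives
\begin{equation}\label{nbound}
\|n_Q-1\|_\infty\le C\,\frac{\log(2+|\kappa|)}{1+|\kappa|},
\qquad
\|n_Q-n_{\tilde Q}\|_\infty\le C\int_0^\ell y\,|Q-\tilde Q|\,dy,
\end{equation}
for any two such potentials, with $C$ depending only on $C_0$ and $\ell$. Differentiating \eqref{volterra}, we find
\begin{equation}\label{nprime}
n'(x)=\int_x^\ell e^{-2\kappa(y-x)}Q(y)n(y)\,dy .
\end{equation}
Hence $n(\ell)=1$, $n'(\ell)=0$, and $e^{-\kappa x}n(x)$ solves $\psi''=(\kappa^2-Q)\psi$.

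\begin{lemma}\label{lem-laplace}
Let $Q_1,Q_2$ be as above and let $D\in L^1(0,\ell)$. If
\[
F(\kappa):=\int_0^\ell D(x)e^{-2\kappa x}\,n_{Q_1}(x,\kappa)\,n_{Q_2}(x,\kappa)\,dx=O(e^{-2\kappa\ell})
\]
on a large set, then $D=0$ almost everywhere.
\end{lemma}

We postpone the proof to Appendix \ref{app}.

\subsection{Asymptotic behavior of a branch}
The following notion describes a principal eigenfunction on a stretch where it decreases.

\begin{definition}
A \emph{branch} of length $p>0$ consists of a function $q\in C^{1,\beta}_{loc}([0,p))$ with $0<q<1$ on $(0,p)$, a function $P\in C([0,p))$, and positive solutions $\psi=\psi_\kappa$, $\kappa\in E$, of
\[
\psi''=(\kappa^2-V_{\eps(\kappa)}-P)\psi\quad\text{on }[0,p),\qquad\psi(0)=1,
\]
with $V_\eps$ given by \eqref{Veps}. We require that, for each $\ell\in(0,p)$, $\psi_\kappa'(\ell)\le0$ for all sufficiently large $\kappa\in E$. The branch is \emph{regular} if $q(0)>0$. It is \emph{singular} if $q(0)=0$, $a:=q'(0)>0$, and $h:=-\psi_\kappa'(0)$ does not depend on $\kappa$.
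\end{definition}

Only regular and singular branches will be considered. Translating a branch by $b\in(0,p)$ and dividing $\psi$ by $\psi(b)$ gives a regular branch of length $p-b$.

Fix $\ell<p$. On $[0,\ell]$ we have $q(x)\ge x/C$ and $V_\eps\le V_0=\bar\mu/q$. The potentials $Q_\eps:=V_\eps+P$, $0\le\eps<1$, thus satisfy $|Q_\eps|\le C_0/x$ with one constant $C_0$. We write $n_\eps$ for $n_{Q_\eps}$.

\begin{lemma}\label{lem-branch}
For every branch and every $\ell\in(0,p)$, uniformly in $x\in[0,\ell]$,
\begin{equation}\label{approx}
\psi(x)=e^{-\kappa x}\Big[\frac{n_0(x)}{n_0(0)}+O\big(\eps|\log\eps|+e^{-2\kappa(\ell-x)}\big)\Big].
\end{equation}
For every fixed $x\in(0,p)$,
\begin{equation}\label{pointwise}
\psi(x)\sim e^{-\kappa x},\qquad\psi'(x)/\psi(x)=-\kappa+O(1/\kappa).
\end{equation}
If the branch is singular, then, with $\gamma$ denoting Euler's constant,
\begin{equation}\label{loudon}
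\eps(\kappa)\sim\frac a{2\kappa}\exp\Big(-\gamma-\frac{a(\kappa-h)}{\bar\mu}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: proof of \eqref{approx} and \eqref{pointwise}.}
By \eqref{nbound}, $n_\eps\to1$ uniformly. We may therefore write $\psi=e^{-\kappa x}n_\eps v$ with $v>0$. The Wronskian of $\psi$ and $e^{-\kappa x}n_\eps$ is constant, so
\[
v'(x)=v'(\ell)\,e^{-2\kappa(\ell-x)}n_\eps(x)^{-2},
\qquad
v(\ell)-v(0)=\frac{1+o(1)}{2\kappa}\,v'(\ell).
\]
The condition $\psi'(\ell)\le0$ means $v'(\ell)\le\kappa v(\ell)$. The second identity then gives $0<v(\ell)\le3v(0)$, and in turn $|v'(\ell)|\le C\kappa v(0)$. Consequently,
\begin{equation}\label{vest}
v'(x)/v(0)=O(\kappa e^{-2\kappa(\ell-x)}),\qquad v(x)/v(0)=1+O(e^{-2\kappa(\ell-x)}).
\end{equation}
Moreover,
\[
0\le y\,(V_0-V_\eps)(y)=\frac{\bar\mu\eps y(1-q)}{q(q+\eps)}\le\frac{C\eps}{y+\eps}.
\]
By \eqref{nbound}, $\|n_\eps-n_0\|_\infty=O(\eps|\log\eps|)$, and \eqref{approx} follows.

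Given $x\in(0,p)$, choose $\ell>x$. Then $n_\eps'(x)=O(1/\kappa)$ by \eqref{nprime}. Since $\psi'/\psi=-\kappa+n_\eps'/n_\eps+v'/v$, we obtain \eqref{pointwise}.

\smallskip
\noindent\emph{Step 2: proof of \eqref{loudon}.}
At $x=0$, the last identity together with \eqref{nprime} and \eqref{vest} yields
\[
\kappa-h=\int_0^\ell e^{-2\kappa y}Q_\eps(y)\,\frac{n_\eps(y)}{n_\eps(0)}\,dy+o(1).
\]
The Cauchy--Schwarz inequality in \eqref{nprime} gives $|n_\eps'(y)|\le C(\kappa y)^{-1/2}$, so that $|n_\eps(y)-n_\eps(0)|\le C(y/\kappa)^{1/2}$. Replacing $n_\eps(y)/n_\eps(0)$ by $1$ thus changes the integral by $O(1/\kappa)$. Next, $q(y)=ay+O(y^{1+\beta})$ implies
\[
Q_\eps(y)=\frac{\bar\mu}{ay+\eps}+O(y^{\beta-1})
\]
uniformly in $\eps$, and the error term contributes $O(\kappa^{-\beta})$. Hence
\[
\kappa-h=\frac{\bar\mu}a\,I\Big(\frac{2\kappa\eps}a\Big)+o(1),
\qquad I(t):=\int_0^\infty\frac{e^{-y}}{y+t}\,dy .
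\]
This forces $\kappa\eps\to0$. The expansion $I(t)=-\log t-\gamma+o(1)$ as $t\downarrow0$ now gives \eqref{loudon}.
\end{proof}

Formula \eqref{loudon} has two consequences. First, all singular branches associated with the same $\bar\mu$, $E$ and $\eps(\cdot)$ have the same $a$ and the same $h$. Second, if a singular branch exists, then
\begin{equation}\label{small}
\eps\asymp\kappa^{-1}e^{-c\kappa},\qquad\eps|\log\eps|\asymp e^{-c\kappa},\qquad\text{where } c:=a/\bar\mu .
\end{equation}
We assume in the rest of this section that one exists.

\subsection{Comparison of two branches}
Consider two branches such that $\psi_1'(0)=\psi_2'(0)$ for all $\kappa\in E$. Let $p:=\min(p_1,p_2)$, and define on $(0,p)$
\[
B:=\frac{\bar\mu}{q_2}-\frac{\bar\mu}{q_1},\qquad
D:=P_1-P_2-B,\qquad
\omega_\eps:=\frac{\eps\,(q_1+q_2-q_1q_2+\eps)}{(q_1+\eps)(q_2+\eps)} .
\]
By \eqref{Veps}, $Q_{1,\eps}-Q_{2,\eps}=D+B\omega_\eps$. The Wronskian $W:=\psi_1\psi_2'-\psi_1'\psi_2$ vanishes at $0$, so
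\begin{equation}\label{wronski}
W(\ell)=\int_0^\ell(D+B\omega_\eps)\,\psi_1\psi_2\,dx .
\end{equation}
On the other hand, \eqref{pointwise} gives
\begin{equation}\label{wsmall}
W(\ell)=O(\kappa^{-1}e^{-2\kappa\ell})\qquad\text{for each }\ell\in(0,p).
\end{equation}

\begin{lemma}\label{lem-layer}
If $B(x)=O(x^{\beta-1})$ as $x\downarrow0$, with $\beta\in(0,1]$, then $D=0$ on $(0,\min(p,\beta c/2))$.
\end{lemma}

\begin{proof}
Fix $\ell<\min(p,\beta c/2)$. On $[0,\ell]$ we have $0\le\omega_\eps\le C\eps/(x+\eps)$. Hence $\int_0^\ell|B|\omega_\eps$ is $O(\eps^\beta)$ if $\beta<1$, and $O(\eps|\log\eps|)$ if $\beta=1$. By \eqref{small}, it is $O(e^{-2\kappa\ell})$ in both cases. Furthermore, \eqref{approx} and \eqref{small} give, uniformly on $[0,\ell]$,
\[
n_{1,0}(0)\,n_{2,0}(0)\,\psi_1\psi_2=e^{-2\kappa x}n_{1,0}\,n_{2,0}+O(e^{-2\kappa\ell}).
\]
Inserting these estimates and \eqref{wsmall} into \eqref{wronski}, we get
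\[
\int_0^\ell De^{-2\kappa x}n_{1,0}\,n_{2,0}\,dx=O(e^{-2\kappa\ell}).
\]
The function $D$ is integrable on $(0,\ell)$, and neither $D$ nor the potentials $Q_{i,0}$ depend on $\kappa$. Lemma \ref{lem-laplace} applies.
\end{proof}

\begin{proposition}\label{prop-unique}
Suppose that the two branches are both regular or both singular, and that $P_1=P_2$ on $[0,p)$. Then $q_1=q_2$ and $\psi_1=\psi_2$ on $[0,p)$.
\end{proposition}

\begin{proof}
In the regular case, $B$ is bounded near $0$. In the singular case $q_1'(0)=q_2'(0)$, so $B=O(x^{\beta-1})$, where $\beta$ is the smaller of the two H\"older exponents. By Lemma \ref{lem-layer}, $q_1=q_2$ on some interval $[0,b]$ with $0<b<p$. Then $\psi_1=\psi_2$ on $[0,b]$, since they solve the same Cauchy problem.

The translates by $b$ are regular branches with equal initial derivatives. Lemma \ref{lem-layer} with $\beta=1$ extends the equalities to $[0,\min(p,b+c/2))$. As $c$ is fixed, finitely many repetitions cover $[0,p)$.
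\end{proof}

\section{Identifiability on intervals and balls}

\subsection{Proof of Theorem \ref{th-interval}}\label{sec-interval}
The ``if'' part was noted in the introduction. Consider two models on $(0,L_1)$ and $(0,L_2)$ with the same growth curve, the first satisfying Hypothesis \ref{H1}. By Section \ref{sec-cont}, they share $\bar\mu$, $r_{\max}$ and the function $\eps(\kappa)$.

\smallskip
\noindent\emph{Step 1: branches of a model satisfying Hypothesis \ref{H1}.}
In such a model, $q$ vanishes at one or both endpoints, with non-zero slope, and nowhere else. The principal eigenfunction solves $\varphi''=(\kappa^2-V_\eps)\varphi$, and $\kappa^2<\max V_\eps$. For large $\kappa$, the set $\{V_\eps>\kappa^2\}$ consists of one short interval at each zero of $q$. The function $\varphi$ is strictly concave there and strictly convex on the complementary interval. Since $\varphi'(0)=\varphi'(L)=0$, it has a unique minimum point $p_\kappa$, with $\varphi'\le0$ to the left and $\varphi'\ge0$ to the right. The point $p_\kappa$ is continuous in $\kappa$. If $q$ is positive at an endpoint, then $p_\kappa$ is that endpoint.

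Every large set contains a large subset $E$ along which $p_\kappa$ converges. Indeed, by bisection there is a point $p$ all of whose neighborhoods have a large preimage. For each $j\ge1$, choose a bounded part of the preimage of $(p-1/j,p+1/j)$ with logarithmic measure at least $1$, lying to the right of the previous ones. Let $E$ be their union.

After a reflection we may assume $p\ge L/2$, and then $q(0)=0$. Put $b:=L-p\in[0,p]$. Along $E$, the function $\varphi/\varphi(0)$ defines a singular branch of length $p$, with $P=0$ and $h=0$. If $b>0$, then $q(L)=0$, and $\varphi(L-\cdot)/\varphi(L)$ defines another such branch, of length $b$. Proposition \ref{prop-unique} then gives
\begin{equation}\label{mirror}
q(L-x)=q(x),\qquad\frac{\varphi(L-x)}{\varphi(L)}=\frac{\varphi(x)}{\varphi(0)}\qquad\text{for }x\in[0,b].
\end{equation}
Set $g:=-\varphi'/(\kappa\varphi)$. By \eqref{mirror}, or by the boundary conditions if $b=0$, we have $g(p)=-g(b)$. Combining this with \eqref{pointwise}, we obtain
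\begin{equation}\label{glimits}
g(x)\to1\ \text{ for }0<x<p,\qquad
\begin{cases}
g(p)=0&\text{if }b\in\{0,p\},\\
g(p)\to-1&\text{if }0<b<p.
\end{cases}
\end{equation}

\smallskip
\noindent\emph{Step 2: the second model satisfies Hypothesis \ref{H1}.}
Step 1 for the first model and \eqref{small} show that $\lambda=O(|\log\eps|^2)$ along $E$. Suppose that $q_2(x_0)=q_2'(x_0)=0$. Then $q_2(x)\le C|x-x_0|^{1+\beta}$, and \eqref{mean} gives $\lambda\ge C^{-1}\eps^{-\beta/(1+\beta)}$, a contradiction. After shrinking $E$, Step 1 thus applies to both models.

\smallskip
\noindent\emph{Step 3: conclusion.}
By Proposition \ref{prop-unique} and continuity, $q_1=q_2$ and $g_1=g_2$ on $[0,\min(p_1,p_2)]$. In view of \eqref{glimits}, this forces $p_1=p_2=:p$. It also shows that $b_1$ and $b_2$ both belong to $\{0,p\}$ or both belong to $(0,p)$. We write $q$ and $g$ for the common functions on $[0,p]$.

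If $b_1=b_2$, then $L_1=L_2$, and $q_1=q_2$ everywhere by \eqref{mirror}. If $\{b_1,b_2\}=\{0,p\}$, then one model is symmetric and the other is its half.

Up to exchanging the indices, the remaining case is $0<b_1<b_2<p$. Here $g(b_1)=-g(p)=g(b_2)$. The translates of the common branch by $b_1$ and by $b_2$ are therefore regular branches with equal initial derivatives. Proposition \ref{prop-unique} gives $g(b_1+x)=g(b_2+x)$ for $x\in[0,p-b_2]$. At $x=p-b_2$, the left-hand side tends to $1$ and the right-hand side to $-1$. This case is impossible, and the theorem is proved. \qed

\subsection{Proof of Theorem \ref{th-ball}}\label{sec-ball}
As before, the two models share $\bar\mu$, $r_{\max}$ and $\eps(\kappa)$. We take for $E$ a half-line.

\smallskip
\noindent\emph{Step 1: reduction to branches.}
Let $\Omega$ be the ball of radius $L$ centered at $0$. The principal eigenfunction is a function $\varphi(\varrho)$ of $\varrho=|z|$, and
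\[
(\varrho^{d-1}\varphi')'=\varrho^{d-1}(\kappa^2-V_\eps)\varphi .
\]
For large $\kappa$, the right-hand side changes sign once, from positive to negative. Since $\varrho^{d-1}\varphi'$ vanishes at $0$ and at $L$, we get $\varphi'\ge0$. We regard $q$ as a function of $x=L-\varrho$, which is positive on $(0,L]$, and we set
\[
\psi(x):=\Big(1-\frac xL\Big)^{\frac{d-1}2}\frac{\varphi(L-x)}{\varphi(L)} .
\]
This function is non-increasing, so $0\le\psi\le1$. It defines a singular branch of length $L$ with
\[
P(x)=-\frac{(d-1)(d-3)}{4(L-x)^2},\qquad h=\frac{d-1}{2L}.
\]
By \eqref{loudon}, both models have the same $a$ and the same $h$. If $d_1=d_2$, it follows that $L_1=L_2$ and $P_1=P_2$. Proposition \ref{prop-unique} then shows that the models are similar.

\smallskip
\noindent\emph{Step 2: size of the Wronskian when the dimensions differ.}
Suppose that $d_1<d_2$, so that $L_1<L_2$. Since $q_i(x)=ax+O(x^2)$, the function $B$ is bounded on $(0,L_1]$. Lemma \ref{lem-layer} with $\beta=1$ gives
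\[
B=P_1-P_2\quad\text{on }(0,\theta),\qquad\theta:=\min(L_1,c/2).
\]
In particular,
\[
B(0^+)=2h^2\Big(\frac1{d_1-1}-\frac1{d_2-1}\Big)>0,
\]
and \eqref{wronski} reduces to $W(\theta)=\int_0^\theta B\omega_\eps\psi_1\psi_2\,dx$. On $(0,\theta)$ we have $q_i\asymp x$, hence $\omega_\eps\asymp\eps/(x+\eps)$. Thus $W(\theta)=O(\eps|\log\eps|)$.

For a lower bound, fix $x_0\in(0,\theta)$ such that $B\ge B(0^+)/2$ on $(0,x_0)$. By \eqref{approx}, $\psi_1\psi_2$ is bounded below on $(0,1/\kappa)$. This interval contributes at least $C^{-1}\eps\log(1/(\kappa\eps))\asymp\kappa\eps$. The interval $(1/\kappa,x_0)$ contributes a non-negative amount, and $(x_0,\theta)$ contributes $O(\eps)$. With \eqref{small}, we conclude that
\begin{equation}\label{echo}
W(\theta)\asymp e^{-c\kappa}.
\end{equation}

\smallskip
\noindent\emph{Step 3: contradiction.}
If $\theta<L_1$, then $\theta=c/2$, and \eqref{wsmall} gives $W(\theta)=O(\kappa^{-1}e^{-c\kappa})$. This contradicts \eqref{echo}.

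If $\theta=L_1$, then $P_1=B+P_2$ is bounded on $(0,L_1)$. This means that $d_1=3$ and $P_1=0$. We then have $\psi_1''\le\kappa^2\psi_1$ and $\psi_1(L_1)=0$, so
\[
1=\psi_1(0)\le-\psi_1'(L_1)\,\frac{\sinh(\kappa L_1)}\kappa .
\]
Since $\psi_2(L_1)\sim e^{-\kappa L_1}$ and $2L_1\le c$, we find for large $\kappa$
\[
W(L_1)=-\psi_1'(L_1)\psi_2(L_1)\ge\kappa e^{-2\kappa L_1}\ge\kappa e^{-c\kappa}.
\]
This again contradicts \eqref{echo}. Hence $d_1=d_2$. \qed

\section{General trait spaces}\label{sec-high}

For $d\ge2$, an isolated worst trait on the boundary need not make $\lambda$ blow up. We use instead the jump of the growth curve across the set $\{\sigma=-r(z)\}$.

\subsection{Perturbation of the principal eigenvalue}
Let $d\ge2$, $N:=d+1$ and $N':=N/d$. We work with the complex spaces
\[
\X:=W^{1,N}(\Omega)\subset C^{0,1/N}(\bar\Omega),\qquad\Y:=W^{1,N'}(\Omega)^* .
\]
With the weak Neumann Laplacian, $1-\Delta$ is an isomorphism from $\X$ onto $\Y$, by the $L^p$ theory of the Neumann problem \cite{SS}. By Sobolev's inequality, elements of $\X$ act boundedly by multiplication on $W^{1,N'}$, so the product $\Y\times\X\to\Y$ is continuous. The same inequality gives $L^m\subset\Y$, where $\frac1m=\frac1d+\frac1{d+1}$. Note that $\frac d2<m<\frac{d+1}2$.

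Finally, let $X$ be a $C^1$ vector field on $\bar\Omega$ and let $G\in C^1(\bar\Omega)$. Integration by parts and the trace theorem give
\begin{equation}\label{ibp}
\|X\cdot\nabla G\|_\Y\le C_X\big(\|G\|_{L^N(\Omega)}+\|G\|_{L^N(\partial\Omega)}\big).
\end{equation}

\begin{lemma}\label{lem-ift}
Let $V_*\in L^m$ be non-negative. On a ball of $\Y$ centered at $V_*$, there are Lipschitz holomorphic maps $V\mapsto\Theta[V]\in\C$ and $V\mapsto\Phi[V]\in\X$, commuting with complex conjugation, such that
\[
(\Delta+V)\Phi[V]=\Theta[V]\,\Phi[V],\qquad C^{-1}\le\re\Phi[V]\le|\Phi[V]|\le C.
\]
If $V$ is bounded and real, $\Theta[V]$ is the principal eigenvalue of $\Delta+V$. If $V$ is bounded and complex, then
\begin{equation}\label{imag}
\im\Theta[V]=\frac{\int_\Omega(\im V)\,|\Phi[V]|^2\,dz}{\int_\Omega|\Phi[V]|^2\,dz}.
\end{equation}
\end{lemma}

\begin{proof}
Since $m>d/2$, the operator $\Delta+V_*$ has a simple principal eigenvalue $\lambda_*\ge0$, with a non-negative eigenfunction $\varphi_*$ which is bounded by Moser iteration. Then $V_*\varphi_*\in L^m\subset\Y$, so $\varphi_*\in\X$. We also have $\varphi_*\ge(1+\lambda_*-\Delta)^{-1}\varphi_*$. Positivity of the Neumann heat kernel on $\bar\Omega\times\bar\Omega$ gives $\min\varphi_*>0$.

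Consider the holomorphic map
\[
(\varphi,\lambda,V)\mapsto\Big((\Delta+V-\lambda)\varphi,\ \int_\Omega(\varphi-\varphi_*)\varphi_*\Big)\in\Y\times\C .
\]
Its derivative in $(\varphi,\lambda)$ at $(\varphi_*,\lambda_*,V_*)$ is Fredholm of index zero, because multiplication by $V_*$ is compact from $\X$ to $\Y$. This derivative is injective. Indeed, testing an element of its kernel against $\varphi_*$ shows that its $\lambda$-component vanishes, and then simplicity and the normalization show that its $\varphi$-component vanishes.

The implicit function theorem provides $\Theta$ and $\Phi$, and its uniqueness statement gives the compatibility with conjugation. For real $V$, the eigenfunction $\Phi[V]$ is positive, hence principal. Testing the equation against $\overline{\Phi[V]}$ gives \eqref{imag}.
\end{proof}

\subsection{Proof of Theorem \ref{th-dim}}
Consider a model satisfying Hypothesis \ref{H2} with $d\ge2$. It has finitely many worst traits. Near each of them there are coordinates $(x,y)\in\R_+\times\R^{d-1}$ in which the boundary is $\{x=0\}$, $\partial_xq>0$, and $q\asymp x+|y|^2$. Therefore
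\begin{equation}\label{volume}
|\{q<t\}|\asymp t^{(d+1)/2}\qquad\text{as }t\downarrow0,
\end{equation}
and $V_0=\bar\mu/q$ belongs to $L^m$.

\smallskip
\noindent\emph{Step 1: $V_\eps\to V_0$ in $\Y$ as $\eps\to0$ in $\C\setminus(-\infty,0]$.}
Near $t=0$, the images under $q$ of the volume measure and of the surface measure have densities at most $Ct^{-1/2}$. For the first this follows from $\partial_xq>0$. For the second it follows from non-degeneracy, using polar coordinates in $y$. Hence, for small $\eps$, the functions $\log(q+\eps)$ are bounded in $L^{2N}(\Omega)$ and in $L^{2N}(\partial\Omega)$. They converge almost everywhere to $\log q$, and so they converge in both $L^N$ spaces.

Let $\chi$ be a smooth cut-off function, equal to $1$ near the worst traits and supported where $\nabla q\ne0$. With $X:=\chi\nabla q/|\nabla q|^2$, we have
\[
\frac1{q+\eps}=X\cdot\nabla\log(q+\eps)+\frac{1-\chi}{q+\eps}.
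\]
The last term converges uniformly. By \eqref{ibp}, $V_\eps$ has a limit in $\Y$. Monotone convergence along real $\eps\downarrow0$ shows that this limit is $V_0$.

\smallskip
\noindent\emph{Step 2: the jump of $\lambda$.}
We apply Lemma \ref{lem-ift} with $V_*=V_0$. The formula $\lambda(\eps)=\Theta[V_\eps]$ extends $\lambda$ to a bounded holomorphic function on a small disc slit along the negative axis. By \eqref{Veps} and \eqref{imag}, for small $\tau,\eta>0$,
\[
-\im\lambda(-\tau+i\eta)\asymp\int_\Omega\frac\eta{(q-\tau)^2+\eta^2}\,dz .
\]
We integrate in $\tau$ and use dominated convergence and \eqref{volume}. For small $t>0$,
\begin{equation}\label{jump}
\limsup_{\eta\downarrow0}\int_0^t-\im\lambda(-\tau+i\eta)\,d\tau\asymp t^{(d+1)/2}.
\end{equation}
In particular, $\lambda$ has no analytic extension to a neighborhood of $0$, since such an extension would be real on the real axis.

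\smallskip
\noindent\emph{Step 3: conclusion.}
For $d=1$ there is no extension either, because $\lambda$ is unbounded. By Lemma \ref{lem-cont}, the two models of the theorem share $\bar\mu$, $r_{\max}$ and $\lambda$. If $\lambda$ is unbounded near $0$, both dimensions equal $1$. Otherwise both are at least $2$, and they are equal by \eqref{jump}. \qed

\subsection{Proof of Theorem \ref{th-non}}\label{sec-non}
We no longer assume $\alpha=1$. After a similarity, we may write
\[
\Omega=\big\{(\xi,\sqrt{1-\xi^2}\,y)\ \big|\ -1<\xi<1,\ y\in\Omega'\big\},
\]
where $\Omega'\subset\R^{d-1}$ is a centered ellipsoid. Under $z\mapsto z_1$, the normalized volume measure has image $\rho_d(\xi)\,d\xi$. The image of the surface measure has density at most $C(1-\xi^2)^{-1/2}$.

We look for $r$ in the form $r(z)=2+\phi(z_1)$. We shall see that, for large $\alpha$, the growth curve is an average of Monod functions. We then adjust $\phi$ by a fixed point argument in the set
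\[
\mathcal C:=\Big\{w\in C([-1,1])\ \Big|\ \|w-1\|_{C^{0,\beta}}\le\tfrac12,\ \int_{-1}^1w\rho_d=1\Big\},\qquad\beta=\frac1{3N}.
\]
This set is convex and compact for the uniform norm. The constants below depend neither on $w\in\mathcal C$ nor on $\alpha$.

\smallskip
\noindent\emph{Step 1: the half-saturation function associated with $w$.}
Let $R_w(\xi):=\int_{-1}^\xi w\rho_d$ and $\phi:=R_1^{-1}\circ R_w$. Thus $\phi$ is the increasing bijection of $[-1,1]$ which carries $w\rho_d\,d\xi$ to $\rho_d\,dt$. We claim that
\begin{equation}\label{phibound}
\|\phi\|_{C^{1,\beta}}\le C,\qquad\phi'\ge C^{-1}.
\end{equation}
Away from $\pm1$, this follows from $\phi'=w\rho_d/(\rho_d\circ\phi)$. Near $-1$, put $k:=(d+1)/2$ and $x:=1+\xi$. We can write $w\rho_d=x^{k-1}g(x)$, where $g$ is bounded in $C^{0,\beta}$ and bounded below. Then $R_w=x^kH(x)$, where $H(x):=\int_0^1\tau^{k-1}g(\tau x)\,d\tau$ has the same two properties. So does
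\[
(R_w^{1/k})'=k^{-1}gH^{1/k-1}.
\]
Since $\phi=(R_1^{1/k})^{-1}\circ R_w^{1/k}$, the claim holds near $-1$. The endpoint $1$ is treated in the same way.

\smallskip
\noindent\emph{Step 2: estimates for complex set-points.}
With $\zeta:=-2-\sigma$, the kinetics is $\bar\mu+U_\zeta$, where
\[
U_\zeta(z):=-\bar\mu\,\frac{2+\phi(z_1)}{\phi(z_1)-\zeta},\qquad\zeta\in\C\setminus[-1,1].
\]
We claim that, for $\zeta,\zeta'$ in the open upper half-plane,
\begin{equation}\label{holder}
\|U_\zeta\|_\Y\le C,\qquad\|U_\zeta-U_{\zeta'}\|_\Y\le C|\zeta-\zeta'|^\beta .
\end{equation}
For $|\zeta|\ge2$, both $U_\zeta$ and $\partial_\zeta U_\zeta$ are uniformly bounded. It is thus enough to consider $|\zeta|,|\zeta'|\le3$.

Let $b(t):=-\bar\mu(2+t)(\phi^{-1})'(t)$, extended by $b(-1)$ for $t<-1$. By \eqref{phibound}, $b$ is bounded in $C^{0,\beta}$. We have $U_\zeta=\partial_{z_1}[G_\zeta(\phi(z_1))]$, where
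\[
G_\zeta(t):=\int_{-4}^t\frac{b(\tau)}{\tau-\zeta}\,d\tau
=\int_{-4}^4\frac{b(\min(\tau,t))-b(t)}{\tau-\zeta}\,d\tau+b(t)\big[\log(t-\zeta)-\log(-4-\zeta)\big].
\]
By the Plemelj--Privalov theorem \cite[Chapter 2]{Mus}, the Cauchy integral of a $C^{0,\beta}$ density is $C^{0,\beta}$ up to either side of the segment, away from its endpoints, with norm controlled by that of the density. The integral on the right is therefore bounded in $C^{0,\beta}$ as a function of $\zeta$, uniformly in $t\in[-1,1]$. For the logarithm, rescaling to $|\zeta-\zeta'|=1$ shows that
\[
\int_\R|\log(t-\zeta)-\log(t-\zeta')|^{3N}dt\le C|\zeta-\zeta'| .
\]
Hence $\zeta\mapsto G_\zeta$ is bounded and $\beta$-H\"older with values in $L^{3N}(-1,1)$. Since $(1-\xi^2)^{-1/2}\in L^{3/2}$, H\"older's inequality shows that this norm controls the norms of $G_\zeta(\phi(z_1))$ in $L^N(\Omega)$ and $L^N(\partial\Omega)$. Now \eqref{holder} follows from \eqref{ibp}.

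\smallskip
\noindent\emph{Step 3: the growth curve is an average of Monod functions.}
By conjugation and continuity, the first bound in \eqref{holder} holds on all of $\C\setminus[-1,1]$. We apply Lemma \ref{lem-ift} with $V_*=0$, normalized so that $\Phi[0]=1$. For large $\alpha$ we may define
\[
\Gamma(\zeta):=\bar\mu+\alpha\,\Theta[U_\zeta/\alpha],\qquad\varphi_\zeta:=\Phi[U_\zeta/\alpha].
\]
The function $\Gamma$ is holomorphic off $[-1,1]$ and continuous up to each side of this segment. It satisfies $\Gamma(\bar\zeta)=\overline{\Gamma(\zeta)}$ and
\[
\Gamma(\infty)=\bar\mu,\qquad\Gamma(-2)=0,\qquad\Gamma(-2-\sigma)=\Lambda(\sigma)\quad\text{for }\sigma>0.
\]
On the upper half-plane, $\|\varphi_\zeta-1\|_\X\le C/\alpha$ and $\|\varphi_\zeta-\varphi_{\zeta'}\|_\X\le C|\zeta-\zeta'|^\beta/\alpha$. We extend $\varphi_\zeta$ to real $\zeta$ by continuity from above, and we set
\[
M(\xi,\zeta):=\frac{|\Omega'|^{-1}\int_{\Omega'}|\varphi_\zeta(\xi,\sqrt{1-\xi^2}\,y)|^2dy}{|\Omega|^{-1}\int_\Omega|\varphi_\zeta|^2dz},
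\qquad(\mathcal Tw)(\xi):=M(\xi,\phi(\xi)).
\]
Since $\X\subset C^{0,1/N}$ and $\beta\le1/(2N)$, the function $M-1$ has $C^{0,\beta}$ norm at most $C/\alpha$ in both variables. Consequently,
\begin{equation}\label{Tbound}
\|\mathcal Tw-1\|_{C^{0,\beta}}\le C/\alpha .
\end{equation}

Let $\nu(t)\,dt$ be the image of $(\mathcal Tw)\rho_d\,d\xi$ under $\phi$. By \eqref{imag}, for $t\in(-1,1)$,
\[
\im\Gamma(t+i\eta)=-\bar\mu\int_{-1}^1\frac{\eta\,(2+\phi(\xi))}{(\phi(\xi)-t)^2+\eta^2}\,M(\xi,t+i\eta)\rho_d(\xi)\,d\xi .
\]
As $\eta\downarrow0$, this tends to $-\pi\bar\mu(2+t)\nu(t)$. Cauchy's formula gives
\[
\Gamma(\zeta)=\bar\mu-\bar\mu\int_{-1}^1\frac{(2+t)\,\nu(t)}{t-\zeta}\,dt .
\]
Taking $\zeta=-2$, we get $\int\nu=1$. Taking $\zeta=-2-\sigma$, we then get
\begin{equation}\label{mixture}
\Lambda(\sigma)=\int_{-1}^1\frac{\bar\mu\sigma}{2+t+\sigma}\,\nu(t)\,dt .
\end{equation}

\smallskip
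\noindent\emph{Step 4: the fixed point.}
By \eqref{Tbound} and $\int\nu=1$, the map $\mathcal T$ sends $\mathcal C$ into itself when $\alpha$ is large. It is also continuous. Indeed, if $w_j\to w$ uniformly, then $\phi_j\to\phi$ uniformly. The corresponding potentials converge in $L^\infty$, uniformly on $\{\im\zeta\ge\eta\}$, for each $\eta>0$. By \eqref{holder}, they converge in $\Y$ uniformly on the upper half-plane. Hence $M_j\to M$ and $\mathcal Tw_j\to\mathcal Tw$ uniformly.

Schauder's theorem gives $w\in\mathcal C$ with $\mathcal Tw=w$. For this $w$ we have $\nu=\rho_d$ by the definition of $\phi$, so \eqref{mixture} is \eqref{universal}. By \eqref{phibound}, $r=2+\phi(z_1)$ is of class $C^{1,\beta}$ and has no critical point. \qed

\section{Concluding remarks and perspectives}

We have examined what the stationary dilution rates of an auxostat reveal about a mutating population. Under the assumptions stated in the introduction:
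\begin{itemize}
\item they determine a model with a scalar trait, up to similarity and folding (Theorem \ref{th-interval});
\item they determine an isotropic model up to similarity, including its number of traits (Theorem \ref{th-ball});
\item for general trait spaces they determine the dimension (Theorem \ref{th-dim}), but neither the shape nor the size in mutation units (Theorem \ref{th-non}).
\end{itemize}

The uniqueness results concern exact data. They rest on analytic continuation and provide no stability estimate, so reconstruction from finitely many noisy measurements is a separate problem.

Two further questions are left open. The first is whether, on an interval and without Hypothesis \ref{H1}, concatenations such as those of Remark \ref{rem-concat} are the only source of non-uniqueness. The second is whether the non-uniqueness of Theorem \ref{th-non} persists for small mutation rates. Our construction needs the principal eigenvalue to stay isolated for all complex set-points, which we know only for large $\alpha$.

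\appendix
\section{A Laplace transform lemma for products of solutions}\label{app}

We prove Lemma \ref{lem-laplace}, using the following case of the theorem of Ahlfors and Heins \cite{AH}. Let $G\not\equiv0$ be holomorphic with $|G|\le1$ on $\{\re\kappa>0\}$, and let
\[
\tau:=\sup_{\re\kappa>0}\frac{\log|G(\kappa)|}{\re\kappa}.
\]
Then $\kappa^{-1}\log|G(\kappa)|\to\tau$ as $\kappa\to+\infty$ on the real axis, outside a set of finite logarithmic measure.

\smallskip
\noindent\emph{First step: decay in the half-plane.}
By \eqref{nbound}, $F$ is holomorphic on $\{\re\kappa>0\}$ and bounded by some $C_1>0$. If $F\not\equiv0$, we apply the theorem to $F/C_1$. A large set remains unbounded after the exceptional set is removed, so $\tau\le-2\ell$. In all cases,
\begin{equation}\label{halfplane}
|F(\kappa)|\le C_1e^{-2\ell\re\kappa}\qquad\text{for }\re\kappa>0.
\end{equation}

\smallskip
\noindent\emph{Second step: $F$ is a Laplace transform.}
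By \eqref{nbound}, the functions $n_{Q_1}(x,\cdot)n_{Q_2}(x,\cdot)-1$, $x\in[0,\ell]$, form a bounded and continuous family in the Hardy space $H^2$ of the half-plane. The Paley--Wiener theorem provides a kernel $K$, with $\sup_x\|K(x,\cdot)\|_{L^2}\le C_2$, such that
\[
e^{-2\kappa x}n_{Q_1}n_{Q_2}=e^{-2\kappa x}+\int_x^\infty K(x,y)e^{-2\kappa y}\,dy .
\]
Extending $D$ by zero, we obtain
\[
F(\kappa)=\int_0^\infty A(y)e^{-2\kappa y}\,dy,\qquad A(y):=D(y)+\int_0^yK(x,y)D(x)\,dx,
\]
with $A\in L^1+L^2$. The quotient $F(\kappa)/(1+2\kappa)$ is the corresponding transform of the function $y\mapsto\int_0^ye^{x-y}A(x)\,dx$. By \eqref{halfplane}, its product with $e^{2\kappa\ell}$ belongs to $H^2$. A second use of the Paley--Wiener theorem shows that this function vanishes on $(0,\ell)$. Hence $A=0$ almost everywhere on $(0,\ell)$.

\smallskip
\noindent\emph{Third step: the Volterra equation.}
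Suppose that $D=0$ almost everywhere on $(0,x_0)$, where $0\le x_0<x_0+\eta\le\ell$. Since $A=0$ on $(0,\ell)$, the Cauchy--Schwarz inequality gives
\[
\int_{x_0}^{x_0+\eta}|D(y)|\,dy\le\int_{x_0}^{x_0+\eta}|D(x)|\int_x^{x_0+\eta}|K(x,y)|\,dy\,dx\le C_2\sqrt\eta\int_{x_0}^{x_0+\eta}|D(x)|\,dx .
\]
Thus $D=0$ on $(0,x_0+\eta)$ whenever $C_2\sqrt\eta<1$. Starting from $x_0=0$, we reach $\ell$ in finitely many steps. \qed

\end{document}
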